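# L1-norm Ranking vs. Angular Embedding with Unequally Reliable Comparisons

Claude

*Autonomous unpublished manuscript*

## Introduction

Scores can be estimated from corrupted pairwise differences by least absolute deviation (L1-norm ranking), or from the phases of a leading eigenvector (Angular Embedding, AE [8, 11]). Xiong, Cheng and Yao [10] compare the two on the random graph $G(n,q)$, where each comparison is exact with probability $p$ and is a uniform outlier otherwise. They conclude that both have their phase transition at $p\approx1/\sqrt{nq}$, up to a logarithmic factor. The sharp analyses of AE in [7, 12] also assume that all comparisons have the same noise law.

Suppose instead that $p$ is only a lower bound on reliability. This is a semirandom model in the sense of Feige and Kilian [3], and it is folklore that a planted dense block can capture an eigenvector. The closest work we know is by Bhaskara et al. [2], on block models. They give an example where normalized spectral bisection fails, prove that the unnormalized version succeeds when the heterogeneity ratio is bounded, and ask about lifting that bound. Spectral ranking on semirandom comparison graphs is studied in [4], and $\mathbb Z_2$ synchronization with corrected measurements in [5]. We know of no earlier result that determines the worst case of AE over unequal reliabilities.

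Here we determine it asymptotically, for $nq\ge\log n$ and outliers with uniform phases. Let the reliabilities be arbitrary in $[p,\bar p]$, with $p^2nq\to\infty$ and $p/\bar p\to0$. We prove matching upper and lower bounds showing that the worst-case signal-to-noise ratio of AE is
$$\frac{27}{4}\cdot\frac{p}{\bar p}\cdot p^2nq .$$
For $\bar p=1$ the threshold of AE is therefore $(nq)^{-1/3}$, while L1-norm ranking remains exact for $p\ge\sqrt{5\log n/(nq)}$. We also show that correcting outliers chosen according to their values can make both AE and its semidefinite counterpart uncorrelated with the truth, for every $p\le1/20$. Thus the guarantee of [10] for L1 extends to these improved data, but its agreement with AE does not.

## AE, SDP, vs. L1-norm ranking

Let $(V,E)=G(n,q)$ and $d=nq$. On each edge we observe $x_{ij}=\theta_i-\theta_j+e_{ij}$, with $e_{ji}=-e_{ij}$. Put $z_i=e^{\mathrm i\theta_i}$. Let $H_{ij}=e^{\mathrm ix_{ij}}$ on edges and $H_{ij}=0$ elsewhere. The estimators are

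$$(L1):\quad \min_{\vartheta}\sum_{(i,j)\in E}|\vartheta_i-\vartheta_j-x_{ij}|,$$
$$(AE):\quad \text{a unit eigenvector }\psi\text{ of }H\text{ whose eigenvalue }\mu\text{ has largest modulus},$$
$$(SDP):\quad \max\{\operatorname{tr}(HY): Y\succeq0,\ Y_{ii}=1\}.$$

AE reads the scores from $\operatorname{sgn}\psi_i=\psi_i/|\psi_i|$, where $\operatorname{sgn}0$ is any unit complex number. Its loss, as in [12], is
$$\ell=\min_{|c|=1}\frac1n\sum_i|\operatorname{sgn}\psi_i-cz_i|^2=2-2\Big|\frac1n\sum_i\bar z_i\operatorname{sgn}\psi_i\Big|.$$
So $\ell=2$ means zero correlation. Localization of $\psi$ is not penalized as long as its phases are right.

**Unequal Reliability Model.** A *profile* is a deterministic symmetric array $p_{ij}\in[p,\bar p]$. Independently over edges,
$$e_{ij}=\begin{cases}0,&\text{with probability }p_{ij},\\ U(-L,L),&\text{otherwise.}\end{cases}$$
Throughout, $L$ is a positive integer multiple of $\pi$, so that outlier phases are uniform as in [8].

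**Correction Model.** Data are drawn with $p_{ij}=p$. A helper who sees everything then resets any chosen errors $e_{ij}$ to zero. Every profile arises from random resets of this kind.

Limits are as $n\to\infty$, and all parameters, including the profile, may depend on $n$. **We always assume $d\ge\log n$.**

## A Theory of Worst-Case Recovery

Let $Z$ be a circular complex Gaussian with $\mathbb E|Z|^2=1$. Define
$$\kappa=\frac p{\bar p},\qquad s=\frac{27}4\,\kappa p^2d,\qquad R(s)=\mathbb E\,|\operatorname{sgn}(\sqrt s+Z)-1|^2 .$$
The function $R$ is positive, continuous and decreasing, with $R(0)=2$ and $R(s)\sim1/(2s)$ at infinity.

**Theorem 1 [Upper Bound]** If $p^2d\to\infty$ and $\kappa\to0$, then for every profile
$$\ell\le(1+o_P(1))\,R(s).$$

**Remark 1** The eigengap of $\mathbb EH$ can be of order $\kappa pd$, while the noise has norm of order $\sqrt d$. For $\bar p=1$, the Davis–Kahan theorem therefore needs $p\gg d^{-1/4}$. Theorem 1 also covers cases where the noise is much larger than the gap, and where most nodes together carry a vanishing share of $\|\psi\|^2$.

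**Theorem 2 [Lower Bound]** Suppose $p^2d\to\infty$ and $\kappa\to0$. Let $p_{ij}=\bar p$ inside a set $S$ of $\lceil3\kappa n\rceil$ nodes, and $p_{ij}=p$ elsewhere. Then
$$\ell=(1+o_P(1))\,R(s).$$

**Remark 2 (Cube-root law)** Let $\bar p=1$. Then $\ell\to0$ in probability for every profile **if and only if $p^3nq\to\infty$**. If $p^3nq\to0$, some profile gives $\ell\to2$. To see this, note that the class of profiles grows as $p$ decreases. Apply Theorem 1 with lower bound $\min(p,d^{-1/4})$. Along a subsequence where $p^3d$ is bounded, apply Theorem 2 with lower bound $\max(p,d^{-2/5})$.

**Remark 3** The example changes the expected number of exact comparisons only by a factor $1+O(\kappa)$. Without the change, $\ell=O_P(1/(p^2d))\to0$ by Davis–Kahan. For $q=1$, degree normalization does not alter $\psi$. If $s\to0$, a variant of the example gives $\ell\to2$ for each of any fixed number of leading eigenvectors.

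The next statement is Theorem 1 of [10], with a different constant and with the observation that corrections preserve it. We include it for comparison.

**Proposition 1 (L1)** If $p^2d\ge5\log n$, then with probability tending to one, simultaneously for all choices of the helper, every minimizer of (L1) equals $\theta$ up to a constant.

Hence for $\sqrt{5\log n/d}\le p\ll d^{-1/3}$ there is a profile on which L1 is exact and AE has vanishing correlation. At $p^2d=5\log n$, any ratio $\bar p/p\gg\log n$ already has this effect.

**Remark 4 (SDP)** For every profile, every solution of (SDP) satisfies $z^*Yz/n^2=1-O_P(1/(p\sqrt d))$. The cube-root law is thus specific to the eigenvector relaxation. The correction model separates L1 from (SDP) as well.

**Theorem 3 [Corrected Outliers]** For $p\le1/20$ there is a helper for which $\ell\to2$ in probability, and every solution of (SDP) has $z^*Yz/n^2\to0$ in probability. The same holds if (SDP) is restricted to rank one.

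We do not claim that $1/20$ is optimal.

## Proofs

Conjugating $H$ by $\operatorname{diag}(z)$, we may assume $\theta=0$. Choose any $p_{ii}\in[p,\bar p]$ and put
$$M=(qp_{ij}),\qquad W=H-\mathbb EH,\qquad X=H-M .$$
Then $X-W$ is diagonal with norm at most 1. Also $|W_{ij}|\le2$ and $\mathbb E|W_{ij}|^2\le q$. We use two published bounds.

- A real symmetric $n\times n$ matrix with independent, centered, uniformly bounded entries and row variance sums at most $d$ has norm $O_P(\sqrt d+\sqrt{\log n})$ [1].
- Independent centered Hermitian $n\times n$ matrices with $\|B_k\|\le b$ and $\|\sum\mathbb EB_k^2\|\le\nu$ satisfy $\|\sum B_k\|=O_P(\sqrt{\nu\log n}+b\log n)$ (matrix Bernstein [9]).

Applying the first to the symmetric dilations of the real and imaginary parts of the upper triangle of $W$ gives
$$\|W\|,\ \|X\|=O_P(\sqrt d).\tag{1}$$
We also use the elementary inequalities
$$|\operatorname{sgn}(\zeta+\gamma)-\operatorname{sgn}\zeta|\le2|\gamma|/|\zeta|,\tag{2}$$
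$$|\operatorname{sgn}(1+y+\gamma)-1-\mathrm i\operatorname{Im}y|\le C(|y|^2+|\gamma|).\tag{3}$$
For $|y|\le1/2$, (3) follows from (2) and Taylor's formula. Otherwise its left side is at most $2+|y|\le10|y|^2$.

**Positive Matrices.** Parts (a) and (b) below use the classical Doeblin argument and ground-state identity. Part (c) is the source of the constant $27/4$.

**Lemma 1** Let $A$ be a symmetric $n\times n$ matrix with entries in $[\alpha,\alpha/\eta]$, where $\alpha>0$ and $0<\eta\le1$. Let $\rho$ be its Perron eigenvalue, $w>0$ its unit Perron vector, and $m=\sum_iw_i$.

(a) We have $\alpha m\le\rho w_i\le\alpha m/\eta$. All other eigenvalues have modulus at most $(1-\eta)\rho$.

(b) If $u\in\mathbb C^n$ and $\|(A-\rho)u\|\le\epsilon$, then for some $c\in\mathbb C$,
$$\|u-cw\|\le\frac{\epsilon}{\eta\rho},\qquad\sum_i\Big|\frac{u_i}{w_i}-c\Big|^2\le\frac{\epsilon^2}{\eta\alpha^2m^2}.$$

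(c) We have $m^2\ge\frac{27}4(1-6\sqrt\eta)\,\eta n$.

*Proof.* (a) The first claim follows from $\rho w=Aw$. The stochastic matrix $T_{ij}=A_{ij}w_j/(\rho w_i)$ is similar to $A/\rho$ and satisfies $T_{ij}\ge\eta w_j/m$. It therefore contracts $\max f-\min f$ by a factor $1-\eta$ for real $f$. Apply this to its nonconstant eigenvectors.

(b) Put $f_i=u_i/w_i$ and $c=\sum_iw_if_i/m$. By the gap in (a),
$$\frac{\epsilon^2}{\eta\rho}\ \ge\ u^*(\rho-A)u=\frac12\sum_{i,j}A_{ij}w_iw_j|f_i-f_j|^2\ \ge\ \alpha m\sum_iw_i|f_i-c|^2 .$$
The upper bound on $w_i$ gives the first claim, and the lower bound gives the second.

(c) We may assume $m^2\le7\eta n$. Let $t=\alpha n/\rho\in(0,1]$ and $h=w-(tm/n)\mathbf 1$. By (a), $0\le h\le w$. Moreover $\sum_ih_i=(1-t)m$ and $\|w-h\|\le\sqrt{7\eta}$. Since $w^TAw-h^TAh=(w-h)^TA(w+h)$,
$$(1-2\sqrt{7\eta})\,\rho\le h^TAh\le\frac\alpha\eta(1-t)^2m^2 .$$
Substitute $\rho=\alpha n/t$ and use $t(1-t)^2\le4/27$. ∎

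**Noise at a Node.**

**Lemma 2** Let $w$ be a deterministic real unit vector with $\|w\|_\infty=o(\sqrt q)$, and let $g=Ww/\sqrt q$.

(a) Uniformly in $i$, we have $\mathbb Eg_i=0$, $\mathbb E|g_i|^4=O(1)$, and $\mathbb E(\operatorname{Im}g_i)^2=\frac12\sum_{j\ne i}(1-p_{ij})w_j^2$.

(b) Along any sequence of indices with $\sum_jp_{ij}w_j^2\to0$, $g_i$ converges in law to $Z$.

(c) For square-integrable $F_i=F_i(g_i)$, we have $\operatorname{Var}\sum_iF_i\le2\sum_i\operatorname{Var}F_i$.

*Proof.* The summands of $g_i$ are independent, centered and uniformly $o(1)$. For $j\neq i$,
$$\mathbb E|W_{ij}|^2=q-q^2p_{ij}^2,\qquad\mathbb EW_{ij}^2=qp_{ij}-q^2p_{ij}^2 .$$
This gives (a). In (b) it gives $\mathbb E|g_i|^2\to1$ and $\mathbb Eg_i^2\to0$, so Lindeberg's theorem applies.

For (c), take the orthogonal Hoeffding decomposition in the independent variables $W_{ij}$, $i<j$. The function $F_i$ involves only pairs containing $i$. So each nonempty set of pairs occurs in at most two of the $F_i$, and Cauchy–Schwarz finishes the proof. ∎

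**Linearization.** That random noise can move an eigenvector much less than Davis–Kahan allows is a known principle [6]. Here we absorb the mean second-order effect of the noise into a matrix that is still entrywise positive, and then use Lemma 1.

**Lemma 3** Suppose $\kappa\to0$ and $\liminf s>0$. For every profile there are a deterministic unit vector $w>0$ and deterministic numbers $a_i$ such that, uniformly in $i$,
$$\|w\|_\infty=o(\sqrt q),\qquad a_i\ge(1-o(1))\sqrt s,\qquad\sum_jp_{ij}w_j^2=o(a_i).\tag{4}$$
With $g=Ww/\sqrt q$ and a random scalar $c_0\ne0$, they satisfy
$$\frac{c_0\psi_i}{w_i}=1+\frac{g_i}{a_i}+\gamma_i,\qquad\frac1n\sum_i|\gamma_i|^2=o_P(1/s).\tag{5}$$

*Proof.* Let $\lambda=\|M\|\ge pd$ and $\delta=\sqrt d/\lambda$. Then $\delta^2=O(\kappa/s)\to0$. Since $\kappa\ge p$, the quantity $\kappa^3d$ is bounded away from zero. Write $\varepsilon$ for any scalar or vector of size $o_P(\sqrt{\kappa d})$. Then
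$$\lambda\delta^3=O(\kappa\sqrt d)=\varepsilon,\qquad\frac{\varepsilon}{\kappa\lambda}=o_P(s^{-1/2}).\tag{6}$$

The matrix $\Sigma=\mathbb EW^2$ is diagonal with entries in $[0,d]$. Define
$$D=I+\Sigma/\lambda^2,\qquad A=D^{1/2}MD^{1/2}.$$
Lemma 1 applies to $A$ with $\alpha=pq$ and $\eta=\kappa/(1+\delta^2)$. Take $\rho,w,m$ from it, so that $\lambda\le\rho\le(1+\delta^2)\lambda$. Set $a_i=\rho w_i/\sqrt q$.

*Step 1: proof of (4).* Parts (a) and (c) of Lemma 1 give
$$a_i^2\ge p^2qm^2\ge(1-o(1))s.\tag{7}$$
Cauchy–Schwarz in $\rho w=Aw$ gives $\|w\|_\infty\le2q\sqrt n/\lambda=2\delta\sqrt q$. Hence
$$\sum_jp_{ij}w_j^2\le\|w\|_\infty(Aw)_i/q\le2\delta a_i .$$

*Step 2: noise seen through $M$.* We claim that
$$\frac{\|MXM\|}{\lambda^2}+\frac{\|M(X^2-\Sigma)M\|}{\lambda^3}+\frac{\|X\|^3}{\lambda^2}=\varepsilon.\tag{8}$$
The last term is $O_P(\lambda\delta^3)$. Replacing $X$ by $W$ in the other two costs $O_P(1)=\varepsilon$. The columns $M_i$ of $M$ satisfy
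$$\|M_i\|^2\le qd,\qquad\|M\|_F^2\le\bar pq\,\mathbf 1^TM\mathbf 1\le\bar pd\lambda .$$

Write $MWM=\sum_{i<j}(B_{ij}+B_{ij}^*)$ with $B_{ij}=W_{ij}M_iM_j^T$. Each summand has norm at most $4qd$. Since $(B+B^*)^2\preceq2(BB^*+B^*B)$, the expected squares sum to at most $2q\|M\|_F^2M^2$. Also $q\log n\le\log d$, because $e\le d\le n$. Matrix Bernstein gives
$$\|MWM\|/\lambda^2=O_P\big(\sqrt{(\log d)/\kappa}+\log d\big)=\varepsilon,$$
where the last step uses $\kappa\gtrsim d^{-1/3}$.

For real vectors $x,y$,
$$x^T(W^2-\Sigma)y=\sum_{i\ne k}\sum_jx_iy_kW_{ij}W_{jk}+\sum_{i,j}x_iy_i\big(|W_{ij}|^2-\mathbb E|W_{ij}|^2\big).$$
Within each sum, two terms are uncorrelated unless they use the same edges. The second moment is thus at most $C(qd\|x\|^2\|y\|^2+d\sum_ix_i^2y_i^2)$. Summing over all pairs of columns of $M$,
$$\mathbb E\|M(W^2-\Sigma)M\|_F^2\le C\Big(qd\|M\|_F^4+d\sum_i\|M_i\|^4\Big)=O(d^3\lambda^2).$$
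After division by $\lambda^3$, the norm is $O_P(\lambda\delta^3)=\varepsilon$. This proves (8).

*Step 3: locating $\mu$.* By (1), $|\mu|=\lambda(1+O_P(\delta))$. Let $\varphi=M\psi/\mu$, so that $\|\varphi-\psi\|=O_P(\delta)$. Apply the identity
$$H^3=MH^2+XMH+X^2M+X^3$$
to $\psi$, and multiply by $M/\mu^3$. By (8) and (6),
$$\mu\varphi=M\varphi+M\Sigma\varphi/\mu^2+\varepsilon=MD\varphi+\varepsilon .$$
Thus $u=D^{1/2}\varphi$ satisfies
$$(A-\mu)u=\varepsilon,\qquad\|u-\psi\|=o_P(1).\tag{9}$$
In particular $\mu$ lies within $\varepsilon$ of an eigenvalue of $A$.

Next let $v=D^{-1/2}w$, which satisfies $v=MDv/\rho$. Put $y=v+Xv/\rho+X^2v/\rho^2$, so $\|y\|=1+o_P(1)$. Substituting $v=MDv/\rho$ in the last two terms and using (8),
$$My=Mv+M\Sigma v/\rho^2+\varepsilon=\rho v+\varepsilon .$$
Also $(\rho-X)y=\rho v-X^3v/\rho^2=\rho v+\varepsilon$. Hence $(H-\rho)y=\varepsilon$, and so $|\mu|\ge\rho-\varepsilon$.

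All other eigenvalues of $A$ have modulus at most $\rho-\eta\rho$, and $\varepsilon=o_P(\eta\rho)$ by (6). Therefore $\mu=\rho+\varepsilon$.

*Step 4: proof of (5).* Now $(A-\rho)u=\varepsilon$. Lemma 1(b), with (6) and (7), gives a scalar $c$ such that
$$\|u-cw\|=o_P(1),\qquad\frac1n\sum_i\Big|\frac{u_i}{w_i}-c\Big|^2\le\frac{\varepsilon^2}{\eta d\cdot p^2qm^2}=o_P(1/s).$$
By (9), $|c|\to1$ in probability and $\|\psi/c-w\|=o_P(1)$. So by (1) the vector $\beta=(X\psi/c-Ww)/\sqrt q$ has $\|\beta\|^2=o_P(n)$.

Divide coordinate $i$ of $\mu\psi=\mu D^{-1/2}u+X\psi$ by $c\rho w_i$:
$$\frac{\mu\psi_i}{c\rho w_i}=\frac{\mu}{\rho\sqrt{D_{ii}}}\cdot\frac{u_i}{cw_i}+\frac{g_i+\beta_i}{a_i}.$$
Uniformly in $i$, the factor $\mu/(\rho\sqrt{D_{ii}})$ equals $1+O(\delta^2)+\varepsilon/\lambda=1+o_P(s^{-1/2})$. Together with (7), this gives (5). ∎

**Proof of Theorem 1.** Passing to subsequences, assume $s\to s_0\in[0,\infty]$. If $s_0=0$, the claim follows from $\ell\le2$. Otherwise apply Lemma 3 and put $\zeta_i=1+g_i/a_i$. Since $w_i>0$,
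$$\ell\le\frac1n\sum_i|\operatorname{sgn}(\zeta_i+\gamma_i)-1|^2 .$$

Suppose $s_0=\infty$. By (3), (5) and Lemma 2(a),
$$\frac1n\sum_i\Big|\operatorname{sgn}(\zeta_i+\gamma_i)-1-\mathrm i\frac{\operatorname{Im}g_i}{a_i}\Big|^2=O_P(s^{-2})+o_P(1/s).\tag{10}$$
Lemma 2(a) and (c) give $\frac1n\sum_i(\operatorname{Im}g_i)^2\le\frac12+o_P(1)$. Hence $\ell\le(1+o_P(1))/(2s)$.

Suppose $0<s_0<\infty$. Any sequence of indices has a subsequence along which $a_i\to a\in[\sqrt{s_0},\infty]$. Along it, $\zeta_i$ converges in law to $1+Z/a$. This follows from (4) and Lemma 2(b) if $a<\infty$, and from Lemma 2(a) if $a=\infty$. Consequently
$$\limsup_n\max_i\mathbb E|\operatorname{sgn}\zeta_i-1|^2\le R(s_0),\qquad\lim_{t\downarrow0}\limsup_n\max_i\mathbb P(|\zeta_i|\le t)=0 .$$
By (2), for every $t>0$,
$$\frac1n\sum_i|\operatorname{sgn}(\zeta_i+\gamma_i)-\operatorname{sgn}\zeta_i|^2\le\frac{4\|\gamma\|^2}{t^2n}+\frac4n\#\{i:|\zeta_i|\le t\}.\tag{11}$$
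The left side is therefore $o_P(1)$. Lemma 2(c) now gives $\ell\le R(s_0)+o_P(1)$. ∎

**Proof of Theorem 2.** Let $k=|S|$ and $K=(\bar p-p)qk=(3+o(1))pd$. Choose the diagonal so that
$$M=pq\,\mathbf 1\mathbf 1^T+\frac Kk\mathbf 1_S\mathbf 1_S^T .$$
The unit vectors $\mathbf 1/\sqrt n$ and $\mathbf 1_S/\sqrt k$ have inner product $\sqrt{k/n}\to0$. So $M$ has two nonzero eigenvalues,
$$\lambda=(3+o(1))pd,\qquad\lambda'=(1+o(1))pd .$$
Call their real unit eigenvectors $w>0$ and $w'$. Then $\|w-\mathbf 1_S/\sqrt k\|\to0$ and $\|w\|_\infty\le q\sqrt n/\lambda=o(\sqrt q)$.

Let $m=\mathbf 1^Tw$. Summing the coordinates of $\lambda w=Mw$ gives $(\lambda-pd)m=K\mathbf 1_S^Tw$, so $m=(\frac32+o(1))\sqrt k$. For every $i\notin S$,
$$\frac{\lambda w_i}{\sqrt q}=a:=p\sqrt q\,m,\qquad a^2=(1+o(1))\,s .$$

Since $\|X\|=o_P(pd)$, the Weyl and Davis–Kahan inequalities give $\mu=(1+o_P(1))\lambda$ and $\|\psi-w\|=o_P(1)$. Here $\psi$ is rotated so that $\tau=w^T\psi\ge0$. Using $\mathbb E|w'^TWw|^2\le2q$,
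$$(\mu-\lambda')\,w'^T\psi=w'^TXw+w'^TX(\psi-w)=o_P(\sqrt d).$$
Now divide
$$\mu\psi=\lambda\tau w+\lambda'(w'^T\psi)w'+X\psi$$
by $\tau\sqrt q$. With $g=Ww/\sqrt q$ and $c_0=\mu/(\tau\sqrt q)$, we obtain
$$c_0\psi_i=a+g_i+\beta_i\quad(i\notin S),\qquad\|\beta\|^2=o_P(n).$$
For these $n-o(n)$ nodes, $\sum_jp_{ij}w_j^2=p\to0$. By Lemma 2, $g_i$ converges in law to $Z$ and $\mathbb E(\operatorname{Im}g_i)^2\to\frac12$, uniformly.

Pass to a subsequence with $s\to s_0$. If $s_0<\infty$, apply (11) to $a+g_i$ and $\beta_i$, and then use Lemma 2(c). In probability,
$$\frac1n\sum_i\operatorname{sgn}(c_0\psi_i)\to\mathbb E\operatorname{sgn}(\sqrt{s_0}+Z)=1-\tfrac12R(s_0)\ge0 .$$
Hence $\ell\to R(s_0)$.

If $s_0=\infty$, expansion (10) holds over $i\notin S$, with $a_i=a$ and $\gamma_i=\beta_i/a$. By Lemma 2, the numbers $\operatorname{Im}g_i$ have empirical mean $o_P(1)$ and empirical second moment $\frac12+o_P(1)$. Therefore
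$$\ell\ge\min_{c\in\mathbb C}\frac1n\sum_{i\notin S}|\operatorname{sgn}(c_0\psi_i)-c|^2=\frac{1+o_P(1)}{2s}.$$
Theorem 1 gives the reverse inequality. ∎

**Proof of Remarks 3 and 4.** Fix $r$, and use disjoint sets of sizes $\lceil3j\kappa n\rceil$, $1\le j\le r$, in place of $S$. The nonzero eigenvalues of $M$ are $(3j+o(1))pd$ and $(1+o(1))pd$. For each of the top $r$ eigenvectors, summing coordinates gives $|m|=O(\sqrt{\kappa n})$, so $a^2=O(s)\to0$. The preceding proof applies with each other nonzero eigendirection treated as $w'$, and gives $\ell\to2$.

For Remark 4, compare a solution $Y$ with the feasible matrix $\mathbf 1\mathbf 1^T$. Since $\operatorname{Re}Y_{ij}\le1$,
$$pq\sum_{i,j}(1-\operatorname{Re}Y_{ij})\le\operatorname{tr}\big(W(Y-\mathbf 1\mathbf 1^T)\big)\le2n\|W\| .$$
Now use (1). ∎

**Proof of Proposition 1.** Using the errors before correction, put $\phi_{ij}(t)=|t|$ if $e_{ij}=0$, and $\phi_{ij}(t)=-\operatorname{sign}(e_{ij})t$ otherwise. Moving from $\theta$ to $\theta+u$ increases the cost of edge $(i,j)$ by at least $\phi_{ij}(u_i-u_j)$. This remains true if the edge is corrected, because $|t|\ge\phi_{ij}(t)$.

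The sum $\Phi(u)=\sum_E\phi_{ij}(u_i-u_j)$ satisfies $\Phi(u)=\int\Phi(\mathbf 1_{\{u>t\}})\,dt$. So it suffices that $\Phi(\mathbf 1_T)>0$ for every nonempty proper $T\subset V$.

If $|T|=k$, then $\Phi(\mathbf 1_T)$ is a sum of $k(n-k)$ independent variables. Each equals $\pm1$ with probability $q(1\pm p)/2$, and is zero otherwise. Chernoff's bound gives
$$\mathbb P(\Phi(\mathbf 1_T)\le0)\le\big(1-q+q\sqrt{1-p^2}\big)^{k(n-k)}\le e^{-qp^2k(n-k)/2}.$$
The sum over $T$ is at most $2\sum_{1\le k\le n/2}n^kn^{-5k/4}\to0$. ∎

**Proof of Theorem 3.** Place the nodes on a circle, and let $\omega_{ij}=2\pi(j-i)/n$ modulo $2\pi$. When $\omega_{ij}\in(0,\pi)$, the helper corrects edge $(i,j)$ exactly if $e_{ij}$ modulo $2\pi$ lies in $(0,\pi-\omega_{ij})$.

The corrected entries are still independent, so $\|H-\mathbb EH\|=O_P(\sqrt d)$. For $\omega=\omega_{ij}\in(0,\pi)$,
$$\mathbb EH_{ij}=qp+\frac{q(1-p)}{2\pi}\int_0^{\pi-\omega}(1-e^{\mathrm it})\,dt=qp+\frac{q(1-p)}{2\pi}\big(\pi-\omega-\mathrm i-\mathrm ie^{-\mathrm i\omega}\big).$$
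Thus $\mathbb EH$ is a Hermitian circulant, with eigenvectors $(e^{2\pi\mathrm ikj/n})_j$ for $|k|\le n/2$. Its kernel has bounded variation, so summation by parts bounds the $k$-th eigenvalue by $O(d/|k|)$ for $k\ne0$. For fixed $k$, the eigenvalue is $d\,(p\mathbf 1_{k=0}+(1-p)b_k+o(1))$, where
$$b_k=\frac1{2\pi^2}\int_0^\pi\big[(\pi-\omega)\cos k\omega+\sin k\omega+\sin(k-1)\omega\big]\,d\omega .$$
Evaluating the integral,
$$b_0=\frac14-\frac1{\pi^2},\qquad b_k=\frac{k+1}{\pi^2k^2}\ \ (k\text{ odd}),\qquad b_k=\frac1{\pi^2(k-1)}\ \ (k\ne0\text{ even}).$$
So $b_1=2/\pi^2$, and $|b_k|\le1/\pi^2$ for $k\ne0,1$. For $p\le1/20$,
$$(1-p)(b_1-b_0)-p\ge\frac{19}{20}\Big(\frac3{\pi^2}-\frac14\Big)-\frac1{20}>10^{-3}.$$
For large $n$, the eigenvalue of $y=(e^{2\pi\mathrm ij/n})_j$ therefore exceeds the modulus of every other eigenvalue by at least $10^{-3}d$.

By Davis–Kahan, $\|\psi-y/\sqrt n\|=o_P(1)$ up to a phase. Since $\sum_jy_j=0$, inequality (2) gives $\ell\to2$.

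Finally, $yy^*$ is feasible for (SDP) and has rank one. Comparing any maximizer $Y$ with it gives
$$10^{-3}d\,(n-y^*Yy/n)\le2n\|H-\mathbb EH\|=o_P(nd).$$
Since $Y\succeq0$, $\operatorname{tr}Y=n$ and $\mathbf 1\perp y$, we conclude that $\mathbf 1^TY\mathbf 1/n\le n-y^*Yy/n=o_P(n)$. ∎
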